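\documentclass[3p]{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}

\parskip\smallskipamount

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newenvironment{proof}{\par\noindent\textbf{Proof.}}{\hfill$\Box$\par\smallskip}

\newcommand\F{\mathbb{F}}
\newcommand\Tr{\operatorname{Tr}}
\newcommand\rphp{\mathrm{RPHP}}
\newcommand\rpar{\mathrm{RPARITY}}

\begin{document}

\title{Exponential Lower Bounds for Resolution and Q-Resolution\\ with Dynamic Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  The dynamic symmetry rule lets a proof reuse any of its subderivations under a
  substitution of literals for variables. We prove exponential lower bounds for
  resolution with this rule. Weakening and non-injective substitutions are allowed,
  new variables are not. This settles a problem that has been open since Szeider
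  introduced the rule two decades ago. For quantified Boolean formulas and
  substitutions that respect the quantifier blocks, we obtain such a bound even if
  propositional reasoning is free, for formulas that are easy for IR-calc and LQU$^+$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We write a quantified Boolean formula (QBF) as $P.\phi$, with a prefix $P$ that
quantifies every variable and a matrix $\phi$ that is a set of clauses. Propositional
formulas are the case in which all quantifiers are existential. Kauers and
Seidl~\cite{KS} added to the calculus Q-Res~\cite{KKF} a rule~S which derives
$\sigma(C)$ from $C$ for every symmetry $\sigma$ of the formula, and they showed that
two standard hard families then have refutations with linearly many steps. Their rule
is sound because $\sigma$ can be applied to the whole derivation of~$C$. The same
argument justifies much more. If $C$ was derived from any clauses $\Gamma$, and the
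clauses $\sigma(\Gamma)$ have been derived as well, we may conclude~$\sigma(C)$. This
is the \emph{dynamic} symmetry rule, and we ask whether any formula remains hard in its
presence.

In propositional logic, symmetry rules go back to Krishnamurthy~\cite{Kr}. Exponential
lower bounds are known for global symmetries~\cite{Ur}, for local symmetries~\cite{AU},
and for local homomorphisms~\cite{Sz}. In all these calculi, $\Gamma$ and
$\sigma(\Gamma)$ consist of input clauses, so it suffices to modify a hard formula
until it has no useful symmetries. The lower bounds in~\cite{KS} are obtained in the
same way. Against the dynamic rule this is not enough, because a proof can create
symmetries that the input does not have. The rule was introduced by Szeider~\cite{Sz}
in three versions of increasing generality, called SR-III, SRC-III, and HR-III.
Gaevoy~\cite{Ga} reported in 2026 that superpolynomial lower bounds were still open for
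all three. For QBFs, the rule S has been extended to local symmetries and
homomorphisms~\cite{SSS} and, in a direction we do not treat here, to symmetries that
are recomputed under partial assignments~\cite{BB}.

We consider two families of formulas with $\Theta(n)$ variables which can be
constructed in time polynomial in~$n$ (cf.~Section~\ref{sec:families}). In
Section~\ref{sec:rule} we define the dynamic rule, allowing weakening and non-injective
substitutions. As in Szeider's calculi, a proof may only use the variables of the
formula, and as in~\cite{KS}, substitutions respect the quantifier blocks.
Section~\ref{sec:criterion} gives a criterion for long proofs, and
Section~\ref{sec:bounds} shows that both families require $2^{\Omega(n)}$ steps. One
family is propositional, so the bound applies to SR-III, SRC-III, and HR-III. The other
has a single universal variable and stays hard even if all propositional inferences are
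free. It follows that the incomparability results of~\cite{KS} extend to the dynamic
rule (cf.~Section~\ref{sec:consequences}).

Instead of destroying symmetries, we let the formulas read their own variables. If a
renamed subderivation is of use at some assignment, then this assignment can be
recovered from its renamed version and a short hint. Therefore a subderivation with a
wide conclusion is of use at only few assignments, no matter how often it is reused. An
entropy argument shows that a short refutation cannot get by with narrow conclusions.

Let us fix the calculus. Clauses are sets of literals over the variables of~$P$. We use
the following liberal version of Q-Res.
\begin{enumerate}
\item[A] Derive a clause of $\phi$.
\item[R] From $E_1\subseteq E\cup\{l\}$ and $E_2\subseteq E\cup\{\bar l\}$, where $l$
  is a literal, derive $E$.
\item[U] From $E\lor l$ derive $E$, provided that $l$ is universal, $\bar l\notin E$,
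  and all existential variables of $E$ precede $l$ in~$P$.
\end{enumerate}
Rule R includes weakening, and it permits universal pivots and tautologies. This only
strengthens our lower bounds. In order to make propositional reasoning
free~\cite{Chen,BHP}, we sometimes add an oracle rule.
\begin{enumerate}
\item[O] From any set of derived clauses, derive any clause that they imply
  propositionally.
\end{enumerate}
We call R and U, and O when it is allowed, the \emph{basic rules}.

A \emph{substitution} is a map $\sigma$ from literals to literals which commutes with
negation, sends every variable to a literal of the same quantifier block, and sends
distinct universal variables to literals of distinct variables. For an
assignment~$\alpha$, we write $\alpha\circ\sigma$ for the assignment
$v\mapsto\alpha(\sigma(v))$. It satisfies $E$ if and only if $\alpha$
satisfies~$\sigma(E)$. Logarithms are binary. We make no attempt to optimize constants.

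\section{Formula Families}\label{sec:families}

Fix $c=10^9$. For a sufficiently large integer $b$, let
\[
  q=2^b,\qquad k=q+1,\qquad d=200cb,\qquad r=8b,\qquad n=kd.
\]
Note that $d=O(\log n)$ and $r\le d/100$. We divide the variables $x_1,\dots,x_n$ into
$k$ \emph{registers} $X_1,\dots,X_k$ of $d$ variables each, and every register into
$100$ \emph{words} of $d/100=2cb$ variables each. The values of a word $W$ are read as
the coefficients of a polynomial $f_W$ of degree less than $c$ over~$\F_{q^2}$.

An \emph{instruction} is a tuple $\iota=(W,\theta,\lambda,a)$, where $W$ is one of the
$100k$ words, $\theta,\lambda\in\F_{q^2}$, and $a\in\F_q$. Its \emph{output} on an
assignment is
\[
  a+\Tr\bigl(\lambda f_W(\theta)\bigr)\in\F_q,
\]
where $\Tr$ is the trace from $\F_{q^2}$ to~$\F_q$. If $\lambda=0$, we call $\iota$
\emph{constant}. Otherwise we say that it \emph{reads}~$W$. There are
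$100kq^5\le q^7$ instructions. We store them in registers in a very redundant way.

\begin{prop}\label{prop:code}
  One can compute in time polynomial in $n$ a map from $\{0,1\}^d$ to the set of
  instructions which remains surjective whenever $d-r$ of its arguments are fixed.
\end{prop}
\begin{proof}
  A random map misses a given instruction on a given subcube of dimension $r$ with
  probability at most $(1-q^{-7})^{q^8}\le e^{-q}$. There are at most $3^dq^7=q^{O(1)}$
  pairs of a subcube and an instruction, so the expected number of misses is less
  than~$1$. The method of conditional expectations finds a map without misses in
  time~$q^{O(1)}$.
\end{proof}

We fix such a map. Under an assignment $\alpha$ to $x_1,\dots,x_n$, every register $X_j$
then \emph{holds} an instruction, and we denote its output by~$g_j(\alpha)$. A
\emph{certificate} for $X_j$ is a partial assignment $\pi$ which assigns exactly the
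variables of $X_j$ and of the word read by its instruction, if there is one. It
determines~$g_j$, and we call this element of $\F_q$ the \emph{value} of~$\pi$. We write
$\neg\pi$ for the clause falsified exactly by the extensions of~$\pi$. The certificates
for $X_j$ are the branches of a decision tree with at most $2^{1.01d}=n^{O(1)}$ leaves.

Our first family is modeled on the QPARITY formulas of~\cite{BCJ}.

\begin{defn}
  The formula $\rpar_n$ has the prefix
  \[
    \exists x_1\dots x_n\,\forall u\,\exists y_0\dots y_k
  \]
  and the following clauses:
  \begin{itemize}
  \item $(\bar y_0)$, $(u\lor y_k)$, and $(\bar u\lor\bar y_k)$;
  \item for $j=1,\dots,k$ and every certificate $\pi$ for $X_j$ with value $0$:

    $(\neg\pi\lor y_{j-1}\lor y_j)$ and $(\neg\pi\lor\bar y_{j-1}\lor\bar y_j)$;
  \item for $j=1,\dots,k$ and every certificate $\pi$ for $X_j$ with a nonzero value:

    $(\neg\pi\lor y_{j-1}\lor\bar y_j)$ and $(\neg\pi\lor\bar y_{j-1}\lor y_j)$.
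  \end{itemize}
\end{defn}

Every assignment $\alpha$ to $x_1,\dots,x_n$ has exactly one extension $\mu(\alpha)$
that satisfies the matrix. In this extension, $y_j$ is the parity of the number of zeros
among $g_1(\alpha),\dots,g_j(\alpha)$, and $u=\bar y_k$. Hence the formula is false.

\begin{defn}
  The formula $\rphp_n$ has the prefix $\exists x_1\dots x_n$ and the clauses
  $(\neg\pi\lor\neg\pi')$, where $\pi$ and $\pi'$ range over all compatible certificates
  for two different registers that have the same value.
\end{defn}

This formula says that $g_1,\dots,g_{q+1}$ are distinct elements of~$\F_q$, so it is
false by the pigeonhole principle. Both formulas have clauses of width $O(\log n)$ and
can be constructed in time polynomial in~$n$.

\section{The Dynamic Symmetry Rule}\label{sec:rule}

The calculus Q-Res+D is obtained by adding the following rule, and Q-Res+D+O by adding
the rule O as well.
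\begin{enumerate}
\item[D] Suppose that earlier steps derive $C$ from a set $\Gamma$ of clauses, and that
  $\sigma$ is a substitution such that every clause of $\sigma(\Gamma)$ belongs to
  $\phi$ or has been derived. Then derive $\sigma(C)$.
\end{enumerate}
Here $\Gamma$ may contain both input clauses and derived clauses. The first condition
means that there is a subsequence of the earlier steps, not using A and ending
with~$C$, in which every parent of every step belongs to $\Gamma$ or occurs earlier in
the subsequence. This subsequence may itself use~D. The parents of an application of D
are the clauses of~$\sigma(\Gamma)$.

The rule S of~\cite{KS} is the case $\Gamma=\sigma(\Gamma)=\phi$. On propositional
formulas, Q-Res+D contains HR-III, and thus also SRC-III and SR-III. It will be
convenient to write down the reused subderivations separately.

\begin{defn}
  A \emph{template system} is a sequence $T_1,\dots,T_t$ of \emph{templates}. Each $T_j$
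  is a list of clauses, called lines. It begins with its \emph{premises} and continues
  with at least one further line, the last of which is its \emph{conclusion}. Every
  further line either follows from earlier lines of $T_j$ by a basic rule, or it is a
  \emph{call} of some $T_i$ with $i<j$. The latter means that there is a substitution
  which maps the conclusion of $T_i$ to this line and every premise of $T_i$ to an
  earlier line of~$T_j$. The system \emph{refutes} $P.\phi$ if the premises of $T_t$
  belong to $\phi$ and its conclusion is empty. Its \emph{size} is the total number of
  lines.
\end{defn}

To \emph{open} a call of $T_i$ with substitution $\sigma$ means to replace its line by
the images under $\sigma$ of all lines of $T_i$ other than the premises.

\begin{prop}\label{prop:templates}
  A refutation of $P.\phi$ with $s$ steps, using A, D, and the basic rules, yields a
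  refuting template system of size $O((s+|\phi|)^2)$. Opening a call of $T_i$ produces
  only applications of basic rules and calls of templates $T_h$ with $h<i$. In
  particular, the conclusion of a template can be derived from its premises by the basic
  rules alone.
\end{prop}
\begin{proof}
  For every application of D, in order, form a template from $\Gamma$ and the
  subsequence that derives~$C$. Applications of D within this subsequence become calls.
  The last template consists of $\phi$ and the remaining steps of the refutation. This
  gives at most $s+1$ templates with $O(s+|\phi|)$ lines each.

  A substitution maps applications of R and O to applications of the same rules. It
  also maps applications of U to applications of~U, because it respects the quantifier
  blocks and does not identify universal variables. Finally, it maps calls to calls,
  because substitutions are closed under composition. The last claim follows by
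  induction on~$i$.
\end{proof}

\section{A Criterion for Long Proofs}\label{sec:criterion}

The usual way to prove a resolution lower bound is to satisfy all wide clauses by a
random restriction~\cite{BP}. After opening all calls there are too many clauses for
this. We will open only those calls which matter with noticeable probability, and treat
the others by counting. We use the constants
\[
  \varepsilon=10^{-4},\qquad \delta=\frac rd=\frac1{25c},\qquad
  \eta=-\delta\log\delta-(1-\delta)\log(1-\delta).
\]
Then $\delta\le\eta\le10^{-8}$ and $\delta n=rk=8kb$, and at most $2^{\eta n}$ subsets
of $\{x_1,\dots,x_n\}$ have size at most~$\delta n$.

From now on, partial assignments only concern $x_1,\dots,x_n$, and $V(E)$ denotes the
set of those $x_i$ which occur in the clause~$E$. Under a partial assignment, a register
is \emph{full} if all its variables are assigned, and \emph{free} if at least $r$ of
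them are unassigned. By Proposition~\ref{prop:code}, a free register can be completed so
that it holds any given instruction. A partial assignment is \emph{regular} if every
register is full or free and all words read by full registers are assigned. In this case
it determines the outputs of its full registers. It is \emph{balanced} if every register
has at least $d/10$ unassigned variables.

\begin{defn}
  A \emph{witness relation} associates with every clause $E$ a set of regular partial
  assignments, its \emph{witnesses}, such that the following holds for every witness
  $\beta$ of $E$ and every regular~$\beta'$.
  \begin{enumerate}
  \item[W1] $\beta$ falsifies all literals of $E$ over $V(E)$.
  \item[W2] If $\beta'\subseteq\beta$ and $\beta'$ assigns $V(E)$, then $\beta'$ is a
    witness of~$E$.
  \item[W3] If $\beta'\supseteq\beta$ and $\beta'$ has the same full registers as
    $\beta$, then $\beta'$ is a witness of~$E$.
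  \end{enumerate}
  For a partial assignment $\rho$, we call $E$ \emph{$\rho$-false} if it has a witness
  extending~$\rho$, and \emph{$\rho$-true} otherwise. We call $E$ \emph{$\rho$-small} if
  $\rho$ satisfies $E$ or $|V(E)|\le\varepsilon n$.
\end{defn}

A $\rho$-true clause remains true for all extensions of~$\rho$. By W1, a clause $E$
which is $\rho$-small and $\rho$-false has $|V(E)|\le\varepsilon n$.

\begin{prop}\label{prop:trim}
  If $\rho$ is balanced and $E$ is $\rho$-false, then $E$ has a witness
  $\beta\supseteq\rho$ with the following properties, where $B$ is the set of variables
  assigned by $\beta$ but not by~$\rho$.
  \begin{itemize}
  \item At most $20|V(E)|/d$ registers are full, and $|B|\le2|V(E)|$.
  \item All but at most $\delta n$ elements of $B$ belong to $V(E)$ or to a word read by
    a full register.
  \end{itemize}
\end{prop}
\begin{proof}
  Let $\beta^*\supseteq\rho$ be any witness. Start with $\rho$ and copy from $\beta^*$
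  the values of~$V(E)$. As long as some unmarked register has fewer than $r$ unassigned
  variables, mark it, and copy from $\beta^*$ its remaining values and the word it
  reads, if any. This is possible because such a register is not free under~$\beta^*$.
  The result $\beta$ is regular, its full registers are the marked ones, and it is a
  witness by~W2.

  Every round assigns at most $r+d/100\le d/50$ variables. If there are $h$ rounds,
  then $hd/10\le|B|\le|V(E)|+hd/50$, because $\rho$ is balanced. This implies the first
  item. The second holds because completing the marked registers takes at most
  $rk=\delta n$ variables.
\end{proof}

We call such a witness \emph{trim} over~$\rho$. The next definition describes the
assignments at which a template is of use.

\begin{defn}
  Let $T$ be a template with premises $\Gamma$ and conclusion~$C$. An assignment
  $\alpha$ to $x_1,\dots,x_n$ is \emph{critical} for $T$ if there are a substitution
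  $\sigma$ and a balanced $\rho$ such that all clauses of $\sigma(\Gamma)$ are
  $\rho$-true and $\rho$-small, $|V(\sigma(C))|\le\varepsilon n$, and $\alpha$ extends a
  witness of $\sigma(C)$ that is trim over~$\rho$.
\end{defn}

\begin{prop}\label{prop:criterion}
  Let $P.\phi$ be $\rpar_n$ or $\rphp_n$, with $n$ sufficiently large. Suppose there is
  a witness relation with the following properties.
  \begin{enumerate}
  \item[(a)] For every balanced $\rho$, the empty clause is $\rho$-false, the clauses of
    $\phi$ are $\rho$-true, and every $\rho$-small clause that follows from $\rho$-true
    clauses by one application of a basic rule is $\rho$-true.
  \item[(b)] In every template system, a template with conclusion $C$ has at most
    $2^{n-|V(C)|+25\eta n}$ critical assignments.
  \end{enumerate}
  Then every template system refuting $P.\phi$ has size greater than $2^{\eta n}$.
\end{prop}
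\begin{proof}
  Suppose that $T_1,\dots,T_t$ is a refuting system of size $s\le2^{\eta n}$. Choose
  $\rho$ at random by setting each $x_i$ independently to $0$ or $1$, with probability
  $2/5$ each, and leaving it unassigned with probability~$1/5$. Given a list of clauses,
  let $I(\rho)$ be the position of its first $\rho$-false line, or $\infty$ if there is
  none. The \emph{weight} of a line is the probability that $I(\rho)$ is its position.
  We construct a list for which two estimates of the entropy $H(I)$ contradict each
  other.

  \emph{Step 1: opening the heavy calls.}
  Start with the list~$T_t$. For $j=t-1,\dots,1$, open simultaneously all calls of $T_j$
  whose current weight is at least $2^{-\varepsilon n/4}$. There are at most
  $2^{\varepsilon n/4}$ of them, so the final list has at most
  $s2^{\varepsilon n/4}\le2^{\varepsilon n/2}$ lines. Opening a call only inserts
  clauses into the list, so it cannot increase the weight of an existing line. Moreover,
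  no call of $T_j$ is created after $T_j$ has been treated. Hence every call in the
  final list has weight less than $2^{-\varepsilon n/4}$. From now on, $I$ refers to
  this list.

  Call $\rho$ \emph{good} if it is balanced and all lines are $\rho$-small. By
  Hoeffding's inequality and the union bound, this fails with probability at most
  \[
    ke^{-d/50}+2^{\varepsilon n/2}(3/5)^{\varepsilon n}=o(1).
  \]
  If $\rho$ is good, then by (a) there is a first $\rho$-false line $E_\rho$, and it is
  a call. Therefore
  \begin{equation}\label{eq:lower}
    H(I)\ge(1-o(1))\,\varepsilon n/4.
  \end{equation}
  For every good $\rho$, we fix a witness $\beta_\rho$ of $E_\rho$ that is trim
  over~$\rho$.

  \emph{Step 2: the line $E_\rho$ is usually very narrow.}
  We use an encoding in the style of Razborov's proof of the switching lemma~\cite{Ra}.
  Fix a template $T$ with conclusion~$C$, and let $w=|V(C)|$. Let $\mathcal R$ be the
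  set of good $\rho$ for which $E_\rho$ is a call of~$T$, and let
  $\mathcal B=\{\beta_\rho:\rho\in\mathcal R\}$. The parents of $E_\rho$ are
  $\rho$-true and $\rho$-small, so all total extensions of members of $\mathcal B$ are
  critical for~$T$. Filling in the unassigned variables of our random partial assignment
  with random bits gives a uniformly distributed assignment. Hence (b) implies
  \[
    \sum_{\beta\in\mathcal B}\Pr[\beta]\le2^{-w+25\eta n},
  \]
  where $\Pr[\beta]$ is the probability of drawing exactly~$\beta$.

  Let $\beta=\beta_\rho$ with $\rho\in\mathcal R$. The lines before $E_\rho$ are
  $\beta$-true, and $E_\rho$ is $\beta$-false. Thus $\beta$ determines~$E_\rho$. It
  also determines the set $Z$ consisting of $V(E_\rho)$ and the words read by its full
  registers. Since $|V(E_\rho)|\le w$, Proposition~\ref{prop:trim} gives $|Z|\le1.2w$.
  It also shows that $\rho$ is obtained from $\beta$ by erasing the values of a subset
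  of $Z$ and of at most $\delta n$ other variables. Each erasure halves the probability.
  Using $(3/2)^{1.2}<2^{3/4}$, we get
  \[
    \Pr[\rho\in\mathcal R]
    \le\sum_{\beta\in\mathcal B}\Pr[\beta]\,(3/2)^{1.2w}\,2^{\eta n}
    \le2^{-w/4+26\eta n}.
  \]
  The sum of these bounds over all templates with $w\ge112\eta n$ is at most
  $2^{-\eta n}$. So with probability $1-o(1)$, $\rho$ is good and
  $|V(E_\rho)|\le112\eta n$.

  \emph{Step 3: the entropy is small.}
  This estimate is related to the coding lemma of~\cite{PPZ} and to the compression of
  decision lists in~\cite{LWZ}. Let $\rho_i\in\{0,1,*\}$ be the entry of $\rho$
  for~$x_i$, and let $\rho_{-i}$ denote the other entries. Call $i$ \emph{sensitive} if
  $I$ is not constant when $\rho_i$ varies and $\rho_{-i}$ is kept. Since $I$ is a
  function of~$\rho$ and the $\rho_i$ are independent, the chain rule gives
  \[
    H(I)=\sum_i\bigl(H(\rho_i)-H(\rho_i\mid I,\rho_1,\dots,\rho_{i-1})\bigr)
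    \le\sum_i\bigl(H(\rho_i)-H(\rho_i\mid I,\rho_{-i})\bigr)
    =\sum_iH(I\mid\rho_{-i}).
  \]
  Sensitivity of $i$ depends only on $\rho_{-i}$, so
  \[
    H(I\mid\rho_{-i})\le\log3\cdot\Pr[i\text{ is sensitive}]
    \le8\Pr[i\text{ is sensitive and }\rho_i=*].
  \]
  Let $\rho$ be good. Suppose that $\beta_\rho$ leaves $x_i$ unassigned, and that it
  leaves more than $r$ variables in the register of $x_i$ unassigned. By W3, both
  extensions of $\beta_\rho$ to $x_i$ are witnesses of~$E_\rho$. So $E_\rho$ is still
  the first false line for both extensions of $\rho$ to~$x_i$, and $i$ is not sensitive.
  By Proposition~\ref{prop:trim}, there are therefore at most $2|V(E_\rho)|+rk$
  sensitive $i$ with $\rho_i=*$. Together with Step~2, this yields
  \[
    H(I)\le8\,(224\eta n+\delta n)+o(n)\le0.18\,\varepsilon n+o(n),
  \]
  which contradicts~\eqref{eq:lower}.
\end{proof}

\section{Lower Bounds}\label{sec:bounds}

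In order to verify condition~(b), we give short descriptions of critical assignments.
Their first part is the same for both families. Let $T$ be a template with premises
$\Gamma$ and conclusion~$C$, and let $\alpha$ be critical for~$T$, with
substitution~$\sigma$, balanced~$\rho$, and trim witness~$\beta$. At most
$20\varepsilon k\le k/2$ registers are full under~$\beta$. We proceed as follows.
\begin{itemize}
\item Choose a register $X_p$ that is free under $\beta$ such that $\sigma$ maps at most
  $2d$ variables to literals over~$X_p$. It exists by averaging.
\item In every register that is free under $\beta$, choose $r$ unassigned variables.
  Change their values in $\alpha$ so that all these registers hold constant
  instructions, with outputs to be specified below. Call the result~$\tilde\alpha$.
\item A \emph{probe} is an instruction whose word lies outside~$X_p$. For a probe
  $\iota$, obtain $\alpha^\iota$ from $\tilde\alpha$ by resetting the $r$ chosen
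  variables of~$X_p$, in the lexicographically first way, so that $X_p$ holds~$\iota$.
\end{itemize}
The assignments $\tilde\alpha$ and $\alpha^\iota$ extend~$\beta$. Every register other
than $X_p$ is full under $\beta$ or holds a constant instruction. Hence
\begin{equation}\label{eq:probe}
  g_j(\alpha^\iota)=g_j(\tilde\alpha)\ \text{ for }j\ne p,
  \qquad\text{and $g_p(\alpha^\iota)$ is the output of $\iota$ on $\tilde\alpha$.}
\end{equation}
The \emph{basic data} of $\alpha$ consist of the following.
\begin{itemize}
\item The assignment $\tilde\alpha\circ\sigma$ to $x_1,\dots,x_n$. It falsifies the
  literals of $C$ over $V(C)$, so there are at most $2^{n-|V(C)|}$ possibilities.
\item The set of variables on which $\alpha$ and $\tilde\alpha$ differ. There are at
  most $2^{\eta n}$ possibilities.
\item The index $p$, the values of $\tilde\alpha$ on~$X_p$, the $r$ chosen variables
  of~$X_p$, and all pairs $(v,\sigma(v))$ in which $v$ is a variable and $\sigma(v)$ is
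  a literal over~$X_p$. This takes $O(d\log n)=o(n)$ bits.
\end{itemize}
Altogether, there are at most $2^{n-|V(C)|+2\eta n}$ possibilities. Although the basic
data do not contain~$\sigma$, they determine $\zeta^\iota:=\alpha^\iota\circ\sigma$ for
every probe~$\iota$. To prove~(b), it suffices to recover the words of $\tilde\alpha$
outside $X_p$ from~$T$, the basic data, and at most $23\eta n$ further bits.

\begin{thm}\label{thm:parity}
  Every refutation of $\rpar_n$ in Q-Res+D+O (which has no new variables and only
  block-preserving substitutions) has $2^{\Omega(n)}$ steps.
\end{thm}
\begin{proof}
  By Proposition~\ref{prop:templates}, it suffices to verify the conditions of
  Proposition~\ref{prop:criterion}. Let a regular $\beta$ be a witness of $E$ if it
  assigns $V(E)$ and has a total extension $\alpha$ such that $\mu(\alpha)$
  falsifies~$E$. Conditions W1 and W2 are clear. For W3, extend $\beta'$ to $\alpha'$ by
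  giving every free register $X_j$ a constant instruction with output~$g_j(\alpha)$.
  Then $\mu(\alpha')$ and $\mu(\alpha)$ agree on $V(E)$, on~$u$, and on all~$y_j$. Since
  total assignments are regular, $E$ is $\rho$-true if and only if $\mu(\alpha)$
  satisfies $E$ for all total extensions $\alpha$ of~$\rho$.

  \emph{Condition (a).} By the last remark, only the rule U needs an argument. It
  derives $E$ from $E\lor l$, where $l\in\{u,\bar u\}$ and $E$ has no variables
  outside~$V(E)$. Suppose that $E$ is $\rho$-small and $\rho$-false. Then a trim witness
  of $E$ has a free register. By filling the free registers with suitable constant
  instructions, we can give $u$ either value in~$\mu$. Hence $E\lor l$ is $\rho$-false.

  \emph{Condition (b).} Let $\alpha^*$ be an extension of $\beta$ such that
  $\mu(\alpha^*)$ falsifies~$\sigma(C)$. In the construction of~$\tilde\alpha$, give
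  every free register $X_j$ the output~$g_j(\alpha^*)$. Then $\mu(\tilde\alpha)$
  falsifies~$\sigma(C)$, too. We record two further bits: whether $g_p(\tilde\alpha)=0$,
  and the value $\xi$ of $u$ under $\mu(\tilde\alpha)\circ\sigma$.

  Let $\iota$ be a probe. We claim that $\Gamma$ has a model extending $\zeta^\iota$
  with $u\ne\xi$ if and only if exactly one of $g_p(\alpha^\iota)$ and
  $g_p(\tilde\alpha)$ is zero. The clauses of $\sigma(\Gamma)$ are $\rho$-true, so
  $\nu=\mu(\alpha^\iota)\circ\sigma$ is a model of $\Gamma$ extending~$\zeta^\iota$. If
  exactly one of the two outputs is zero, then $\nu(u)\ne\xi$ by~\eqref{eq:probe}.

  Otherwise, $\mu(\alpha^\iota)$ and $\mu(\tilde\alpha)$ agree on $V(\sigma(C))$,
  on~$u$, and on all~$y_j$. So $\nu(u)=\xi$, and $\nu$ falsifies~$C$. Assume that
  $\Gamma$ also has a model extending $\zeta^\iota$ with $u\ne\xi$. Then the basic rules
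  preserve the property of being satisfied by all models of $\Gamma$ that
  extend~$\zeta^\iota$. For R and O this is obvious. For U, one of these models
  falsifies the literal $l$ in $E\lor l$, so that $\zeta^\iota$ satisfies~$E$. By
  Proposition~\ref{prop:templates}, $\nu$ satisfies~$C$. This contradiction proves the
  claim.

  By the claim, our data determine which probes have output zero on~$\tilde\alpha$. Let
  $W$ be a word outside~$X_p$. Varying $a$ reveals $\Tr(\lambda f_W(\theta))$, varying
  $\lambda$ then reveals~$f_W(\theta)$, and varying $\theta$ reveals~$f_W$.
\end{proof}

In the propositional case, a template does not compute a value for us. It only points to
a falsified premise, and this narrows the output of a probe down to a small fraction
of~$\F_q$. The outputs form a Reed--Solomon code concatenated with a Hadamard code, so we
can finish by list decoding.

\begin{thm}\label{thm:php}
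  Every refutation of the propositional formula $\rphp_n$ in Q-Res+D (which has no new
  variables) has $2^{\Omega(n)}$ steps.
\end{thm}
\begin{proof}
  Again we verify the conditions of Proposition~\ref{prop:criterion}. The only
  applicable basic rule is~R. Let a regular $\beta$ be a witness of $E$ if it falsifies
  $E$ and its full registers have pairwise distinct outputs. Conditions W1--W3 are
  clear.

  \emph{Condition (a).} A balanced $\rho$ is itself a witness of the empty clause, and
  the clauses of the formula have no witnesses. Let $E$ follow by R from
  $E_1\subseteq E\cup\{l\}$ and $E_2\subseteq E\cup\{\bar l\}$, and suppose that $E$ is
  $\rho$-small and $\rho$-false. A trim witness of $E$ has at most $k/2<q$ full
  registers. If it does not assign~$l$, complete the register of $l$ to a constant
  instruction whose output is not yet in use. In either case we obtain a witness of
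  $E_1$ or of $E_2$ which extends~$\rho$.

  \emph{Condition (b).} In the construction of $\tilde\alpha$, choose the outputs so
  that the $q$ registers other than $X_p$ have distinct outputs. This is possible
  because $\beta$ is a witness. For $a\in\F_q$, let $j(a)\ne p$ be the index with
  $g_{j(a)}(\tilde\alpha)=a$.

  \emph{Step 1: a premise covers the collision.}
  Let $\iota$ be a probe with word~$W$, and let $a$ be its output on~$\tilde\alpha$.
  The assignment $\zeta^\iota$ falsifies~$C$, and $\Gamma$ implies $C$ by
  Proposition~\ref{prop:templates}. Let $G_\iota$ be the first premise falsified
  by~$\zeta^\iota$. It is determined by the basic data. The clause $\sigma(G_\iota)$ is
  $\rho$-small and falsified by $\alpha^\iota\supseteq\rho$, so it has at most
  $\varepsilon n$ variables. With $B$ as in Proposition~\ref{prop:trim}, the set
  \[
    M_\iota=B\cup V(\sigma(G_\iota))
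  \]
  has at most $3\varepsilon n$ elements. We claim that it contains all but at most
  $d/50$ of the variables of $X_{j(a)}$ which $\rho$ leaves unassigned.

  To see this, extend $\rho$ by the values of $\alpha^\iota$ on
  $M_\iota\cup X_p\cup W$. Then complete, again according to~$\alpha^\iota$, all
  registers in which fewer than $r$ variables are still unassigned. The result $\gamma$
  extends~$\beta$. It is regular, because each of its full registers is full
  under~$\beta$, or is~$X_p$, or holds a constant instruction. As $\gamma$ falsifies the
  $\rho$-true clause $\sigma(G_\iota)$, two of its full registers have the same output.
  By~\eqref{eq:probe}, these are $X_p$ and~$X_{j(a)}$. So fewer than $r$ variables of
  $X_{j(a)}$ are unassigned by $\rho$ and outside $M_\iota\cup W$. The claim follows
  from $r+|W|\le d/50$.

  \emph{Step 2: locating one variable per register.}
  Independently for every $a\in\F_q$, choose $v_a$ uniformly among the at least $d/10$
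  variables of $X_{j(a)}$ which $\rho$ leaves unassigned. Let
  $K_\iota=\{a\in\F_q:v_a\in M_\iota\}$. With positive probability, the following three
  statements hold.
  \begin{enumerate}
  \item[(i)] $|K_\iota|\le q/100$ for every probe $\iota$.
  \item[(ii)] For every word $W$ outside $X_p$, at least half of the probes $\iota$ with
    word $W$ have their output on $\tilde\alpha$ in~$K_\iota$.
  \item[(iii)] At most $20k$ variables are mapped by $\sigma$ to a literal over one of
    the~$v_a$.
  \end{enumerate}
  Indeed, $|K_\iota|$ is a sum of $q$ independent indicators, and its mean is at most
  $3\varepsilon n/(d/10)\le q/200$. For~(ii), every $a$ is the output of exactly $q^4$
  of the $q^5$ probes with word~$W$. The fraction of these $q^4$ probes for which
  $v_a\in M_\iota$ depends only on~$v_a$, and by Step~1 its mean is at least~$4/5$. The
  fraction in (ii) is the average of these $q$ independent quantities. By Hoeffding's
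  inequality and the union bound, (i) or (ii) fails with probability
  $q^{O(1)}e^{-\Omega(q)}=o(1)$. The number in (iii) has mean at most $n/(d/10)=10k$, so
  (iii) fails with probability at most~$1/2$.

  Fix a choice satisfying (i)--(iii). We record the variables counted in~(iii), each
  with the corresponding~$a$, and the set $\{a:v_a\in B\}$. Since $\log n\le2b$, this
  takes at most $80kb$ bits. Together with~$G_\iota$, it determines~$K_\iota$.

  \emph{Step 3: list decoding.}
  Fix a word $W$ outside~$X_p$. For a polynomial $f$ of degree less than $c$ over
  $\F_{q^2}$ and a probe $\iota=(W,\theta,\lambda,a)$, write
  $\iota(f)=a+\Tr(\lambda f(\theta))$. Call $f$ a \emph{candidate} if
  $\iota(f)\in K_\iota$ for at least half of these probes. The candidates are determined
  by the data recorded so far, and by (ii) the content of $W$ under $\tilde\alpha$ is
  one of them. We bound their number $L$ as in the proof of the Johnson bound.

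  For a random probe $\iota$ with word~$W$, let $N$ be the number of candidates with
  $\iota(f)\in K_\iota$. Its mean is at least~$L/2$. By (i) and the Cauchy--Schwarz
  inequality, at least $100N^2/q$ ordered pairs $(f,f')$ of candidates satisfy
  $\iota(f)=\iota(f')$. The expected number of such pairs is therefore at least
  $25L^2/q$. On the other hand, for $f\ne f'$ we have $\iota(f)=\iota(f')$ with
  probability at most $c/q^2+1/q\le2/q$. Hence
  \[
    25L^2/q\le L+2L^2/q,
  \]
  and so $L\le q$. Thus $b$ further bits identify the content of~$W$.

  There are fewer than $100k$ words to recover. In addition to the basic data, we have
  used at most $180kb=22.5\,\delta n\le23\eta n$ bits. This proves~(b).
\end{proof}

\section{Consequences}\label{sec:consequences}

Theorem~\ref{thm:php} applies to all three of Szeider's dynamic calculi. On the other
hand, $\rphp_n$ is easy for Frege systems. Let $p_{j,a}$ be the disjunction of the
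certificates for $X_j$ with value~$a$, each read as a conjunction of literals. The
formulas $\bigvee_a p_{j,a}$ have short proofs which follow the decision tree
for~$X_j$. For $j\ne j'$, the formulas $\neg p_{j,a}\lor\neg p_{j',a}$ follow from the
input clauses by considering all pairs of certificates. It remains to substitute the
$p_{j,a}$ into Buss's polynomial size Frege proofs of the pigeonhole
principle~\cite{Bu}.

\begin{prop}
  The calculi SR-III, SRC-III, and HR-III need $2^{\Omega(n)}$ steps to refute the
  formulas $\rphp_n$, which have size $n^{O(1)}$. None of them simulates Frege systems.
  This remains true if weakening by variables of the formula is added.
\end{prop}

For $\rpar_n$, we adapt the known short refutations of QPARITY~\cite{BCJ,Chew}. Note
that resolving along the decision tree for $X_j$ removes the parts $\neg\pi$ from a
collection of clauses $\neg\pi\lor E$, one for every certificate $\pi$ for~$X_j$.
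\begin{itemize}
\item In IR-calc~\cite{BCJ}, expand~$u$. This gives a propositional formula with two
  copies $y_j',y_j''$ of every~$y_j$ and with the unit clauses $\bar y_0'$,
  $\bar y_0''$, $y_k'$, and~$\bar y_k''$. For $j=1,\dots,k$, derive the two clauses
  expressing $y_j'\leftrightarrow y_j''$, first under each certificate for $X_j$ and
  then along the decision tree. For $j=k$ this contradicts the unit clauses. Weakening
  steps can be eliminated as usual.
\item In LQU$^+$~\cite{BWJ}, start from $(u\lor y_k)$ and $(\bar u\lor\bar y_k)$. For
  $j=k,\dots,1$, resolve the two current clauses on $y_j$ with the clauses belonging
  to~$X_j$, and then resolve along the decision tree. The pivots in the tree
  precede~$u$, so $u$ and $\bar u$ may be merged into~$u^*$. This yields
  $(u^*\lor y_{j-1})$ and $(u^*\lor\bar y_{j-1})$. Finally, resolve with $(\bar y_0)$
  and reduce~$u^*$.
\end{itemize}
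Both refutations have polynomial size, in contrast to Theorem~\ref{thm:parity}.
Conversely, the formulas KBKF and QUPARITY need exponential size in IR-calc and
LQU$^+$, respectively~\cite{BCJ}, but have short refutations in Q-Res+S~\cite{KS} and
hence in Q-Res+D.

\begin{prop}
  Each of Q-Res+D and Q-Res+D+O is incomparable with each of IR-calc and LQU$^+$.
\end{prop}

We used the absence of new variables when we counted the assignments
$\tilde\alpha\circ\sigma$, so our argument gives no lower bound for extended resolution.
We also leave open whether the dynamic rule admits hard formulas of constant width, such
as random 3-CNFs.

\end{document}
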